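# A DOUBLY EXPONENTIAL SPEED LIMIT FOR TIME-SCALED INERTIAL GRADIENT DYNAMICS WITH HARDENING OR SOFTENING POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we ask how fast the dynamics
$$\ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0$$
can minimize a given convex function when $\gamma$ and $\beta$ may depend on $\Phi$, but not on the initial point. Time is measured by a rescaling-invariant clock $\tau$, equal to $\int\sqrt\beta$ when $2\gamma\beta+\dot\beta\ge0$. For positive definite quadratics in finite dimension, pulsating damping is known to produce any prescribed decay. We show that anharmonicity imposes a limit. Suppose that the Hessian is positive definite and Hölder continuous near the minimizer $x^*$. Suppose also that $\langle\nabla\Phi(x),x-x^*\rangle-2(\Phi(x)-\min\Phi)$ has a fixed sign near $x^*$ and dominates a power of $\|x-x^*\|$ in absolute value. Then no coefficients make the worst value over a ball of initial points decay faster than doubly exponentially in $\tau$. In finite dimension, a doubly exponential rate is attained. If $\Phi$ is analytic, $\nabla^2\Phi(x^*)=\mu I$, and the next nonzero Taylor term is definite of degree $m+1$, the optimal decay under $2\gamma\beta+\dot\beta\ge0$ is $\exp(-\Theta(m^{2\sqrt\mu\,\tau/\pi}))$.

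*2020 Mathematics Subject Classification.* 34D05, 37N40, 90C25.

*Key words and phrases.* Convex optimization, inertial gradient system, lower bounds, pulsating damping, time rescaling.

## 1. Introduction

The following assumptions are in force in all sections:
$$\begin{cases}
\mathcal H\neq\{0\}\text{ is a real Hilbert space};\\
\Phi:\mathcal H\to\mathbb R\text{ is convex, }\nabla\Phi\text{ is Lipschitz on bounded sets, }x^*\in\operatorname{argmin}\Phi;\\
\text{near }x^*,\ \Phi\text{ is }\mathcal C^2\text{ and }\nabla^2\Phi\text{ is }\eta\text{-Hölder, with }0<\eta\le1;\\
A:=\nabla^2\Phi(x^*)\text{ satisfies }A\ge\mu I\text{ with }\mu>0,\text{ and }L:=\|A\|;\\
t_0>0,\ \gamma\ge0\text{ is continuous and }\beta>0\text{ is }\mathcal C^1\text{ on }[t_0,+\infty[.
\end{cases}$$
We consider the system
$$(\mathrm{IGS})_{\gamma,\beta}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0 .$$
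Its solutions are global, because $W=\frac12\|\dot x\|^2+\beta(\Phi(x)-\min\Phi)$ satisfies $\dot W\le|\dot\beta|W/\beta$. Set
$$p(t)=e^{\int_{t_0}^t\gamma},\qquad \Gamma_\gamma(t)=p(t)\int_t^{+\infty}\frac{du}{p(u)} .$$
When $\Gamma_\gamma$ is finite and $\frac{d}{dt}(\beta\Gamma_\gamma^2)\le\beta\Gamma_\gamma$, Attouch, Chbani and Riahi [3] obtained the rate $\mathcal O(1/(\beta\Gamma_\gamma^2))$ for the values of every differentiable convex function having a minimizer. They showed that its exponent is optimal when $\gamma=\alpha/t$ and $\beta$ is a power. As a way forward, they proposed to combine time scaling with the pulsating damping of Ghisi, Gobbino and Haraux [7].

Our aim is to find how much this can give on a fixed function. We fix $R>0$ and study the worst value
$$\mathcal R_{\gamma,\beta}(t)=\sup\big\{\Phi(x(t))-\min\Phi:\ x\text{ solves }(\mathrm{IGS})_{\gamma,\beta},\ \|x(t_0)-x^*\|\le R,\ \dot x(t_0)=0\big\}.$$

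**1.1. The damping parameter $\gamma(t)$.** Take $\beta\equiv1$. Constant damping goes back to Polyak [11]. It gives exponential decay for strongly convex functions; see [10] for the exact worst-case exponent. The damping $\alpha/t$ of Su, Boyd and Candès [13] gives $\mathcal O(t^{-2})$ for convex functions when $\alpha\ge3$. General coefficients were treated by Attouch and Cabot [2].

Pulsating coefficients behave quite differently. For a positive definite quadratic in finite dimension, [7, Theorem 2.4] shows that *any* prescribed decay can be imposed on all solutions at once. Strong brakes are placed a quarter of a period apart, for each eigenfrequency in turn. Wang [14] uses velocity resets in a similar way for quadratic optimization.

The lower bounds of [7, Proposition 2.7] concern linear equations with restricted damping. Those of Muehlebach and Jordan [9] concern autonomous methods and are obtained by linearization. For unrestricted damping in finite dimension, linearization yields no bound, since the linearized equation can be damped at any speed.

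**1.2. The time scaling parameter $\beta(t)$.** A change of time variable turns any rate in $t$ into a faster one [3, Section 1.2]. With growing coefficients, doubly exponential rates in $t$ appear in [8]. A lower bound therefore needs a clock that rescaling does not affect. We use
$$\tau(t)=\int_{t_0}^t\sqrt{\hat\beta(u)}\,du,\qquad \hat\beta(t)=\frac1{p(t)^2}\max_{t_0\le u\le t}p(u)^2\beta(u). \tag{1.1}$$
An increasing change of time only reparametrizes $p^2\beta$, up to a constant factor, so $\tau$ is invariant. We always have $\beta(t)\le\hat\beta(t)\le\max_{[t_0,t]}\beta$.

We call the pair $(\gamma,\beta)$ *dissipative* if $2\gamma\beta+\dot\beta\ge0$. This is the condition of [3, Theorem 2.5(ii)], and it holds whenever $\beta$ is nondecreasing. For such pairs, $\tau=\int\sqrt\beta$ and $W/\beta$ is nonincreasing.

The growth condition of [3] implies $\sqrt\beta\,\Gamma_\gamma\le C+\tau/2$. In this clock, the rate $1/(\beta\Gamma_\gamma^2)$ is thus at best of order $\tau^{-2}$.

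**1.3. Hardening and softening potentials.** The departure of $\Phi$ from a quadratic is measured by
$$N(x)=\langle\nabla\Phi(x),x-x^*\rangle-2(\Phi(x)-\min\Phi).$$
Given $m>1$, our hypothesis is that for some $c>0$ and $\sigma\in\{-1,1\}$,
$$(\mathrm N)_m\qquad \sigma N(x)\ge c\|x-x^*\|^{m+1}\quad\text{for all }x\text{ near }x^* .$$
The potential is *hardening* if $\sigma=1$, as is $x^2/2+x^4/4$. It is *softening* if $\sigma=-1$, as is $\log\cosh x$. The inequality $N\ge0$ is the flatness condition of Aujol, Dossal and Rondepierre [4] with exponent 2.

We say that $\Phi$ is *analytic at $x^*$* if $\nabla\Phi$ extends to a bounded holomorphic map on a ball around $x^*$ in the complexification of $\mathcal H$. In finite dimension, this is the usual notion.

**1.4. Presentation of the results.** In Section 2 we assume $(\mathrm N)_m$ and prove that every dissipative pair satisfies
$$\mathcal R_{\gamma,\beta}(t)\ge\exp\big(-C\,q^{2\sqrt L\,\tau(t)/\pi}\big)\qquad\text{for all }t\ge t_0,$$
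where $C$ does not depend on the pair. The number $q$ is explicit (Theorem 2.3), and equals $m$ if $\Phi$ is analytic at $x^*$ (Theorem 2.4). For arbitrary pairs, the bound holds with $C(1+\tau)$ in place of $C$. To our knowledge, this is the first obstruction valid for all dampings on a fixed finite-dimensional function with a nondegenerate minimizer.

In Section 3 we attain a doubly exponential rate when $A$ has finite spectrum. The two bounds match when $\Phi$ is analytic at $x^*$, $A=\mu I$, and the next Taylor term is definite (Corollary 3.2). Section 4 gives examples. Section 5 passes from the worst trajectory to almost every trajectory, for analytic potentials and sufficiently fast dissipative pairs. Two technical lemmas are proved in the Appendix.

## 2. Lower bounds for the (IGS) system

In all proofs we take $x^*=0$ and $\Phi(0)=0$. Fix $\delta\in\,]0,1/2]$, $\nu\ge1$ and $\Lambda>0$ such that $\Phi$ is $\mathcal C^2$ near the closed ball of radius $\delta$ and, on this ball,
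$$\tfrac\mu4\|x\|^2\le\Phi(x)\le L\|x\|^2,\qquad\|\nabla^2\Phi(x)\|\le\nu^2,\qquad\|\nabla^2\Phi(x)-\nabla^2\Phi(\tilde x)\|\le\Lambda\|x-\tilde x\|^\eta . \tag{2.1}$$
When $(\mathrm N)_m$ is assumed, we require it on this ball. In the analytic case, we also require $\nabla\Phi$ to be holomorphic and $\nu^2$-Lipschitz on the complex ball of radius $2\delta$. In this section, the constants $C$ and $K$ depend only on $\Phi$, $m$ and $R$.

With $s=\tau(t)$, put
$$X(s)=x(t),\quad M(s)=p(t)\dot x(t),\quad P(s)=p(t)\sqrt{\hat\beta(t)},\quad\kappa(s)=\beta(t)/\hat\beta(t).$$
The system becomes
$$X'=M/P,\qquad M'=-P\kappa\nabla\Phi(X). \tag{2.2}$$
The coefficients are continuous, **$P$ is positive and nondecreasing, and $0<\kappa\le1$**. A solution starting at rest satisfies
$$X(s)=X(0)-\int_0^sk(s,u)\nabla\Phi(X(u))\,du,\qquad 0\le k(s,u):=\kappa(u)\int_u^s\frac{P(u)}{P(v)}dv\le s-u. \tag{2.3}$$
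We use Gronwall's lemma in the following form, for $f\ge0$ continuous and $h\ge0$ nondecreasing:
$$f(s)\le h(s)+\nu^2\int_0^s(s-u)f(u)\,du\ \text{ for all }s\quad\Longrightarrow\quad f(s)\le h(s)e^{\nu s}. \tag{2.4}$$

We follow a whole segment of initial points. Fix a unit vector $\xi$, a length $a\in\,]0,\delta]$ and $T>0$. For $\zeta\in[0,1]$, let $X(s,\zeta)$ be the solution starting at rest from $a\zeta\xi$. We work under the condition
$$\|X(s,\zeta)\|\le\delta\quad\text{on }[0,T]\times[0,1]. \tag{2.5}$$
Set $a_0=\min\{R,\frac\delta4\sqrt{\mu/L}\}$. A continuation argument gives (2.5) in two situations:

- (a) for any pair, with $a=a_0e^{-\nu T}$, by (2.3) and (2.4);
- (b) for a dissipative pair, with $a=a_0$, because $\Phi(X)\le La_0^2\le\mu\delta^2/16$.

Let $Y=\partial_\zeta X$ and $D=1+\log(1/a)$. The analysis involves the functions
$$r(s)=\max_{\zeta}\|X(s,\zeta)\|,\qquad y(s)=\max_\zeta\|Y(s,\zeta)\|,$$
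$$w=y\min\{\nu^2,\,L+\Lambda y^\eta\},\qquad I(s)=\int_0^sP\kappa w. \tag{2.6}$$
Since $X(s,0)=0$, we have $r\le y$. Also $y(0)=a\ge e^{-D}$.

**2.1. An area estimate.** The key identity, (2.8) below, is a form of the classical Poincaré–Cartan integral invariant [1, §44]. Under $(\mathrm N)_m$, it shows that the curve $\zeta\mapsto(X,M)$ sweeps a symplectic area of fixed sign, whatever the damping.

**Proposition 2.1.** *Assume $(\mathrm N)_m$ and (2.5). Then $y$ is positive and Lipschitz on $[0,T]$, $|y'|\le I/P$ almost everywhere, and*
$$\int_0^sP\kappa\,\frac{r^{m+2}}{y}\ \le\ C\,y(s)I(s)\qquad(0\le s\le T). \tag{2.7}$$

*Proof.* Let $Q=\partial_\zeta M$. Differentiating (2.2) gives
$$Y'=Q/P,\qquad Q'=-P\kappa\nabla^2\Phi(X)Y,\qquad Q(0,\zeta)=0 .$$
By (2.1) and $r\le y$, we have $\|\nabla^2\Phi(X)Y\|\le w$. Hence $\|Q\|\le I$, which gives the Lipschitz property and the bound on $y'$. Since $M(s,0)=0$, it also gives $\|M\|\le I$.

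We have $\nabla N(x)=\nabla^2\Phi(x)x-\nabla\Phi(x)$. Therefore
$$\partial_s\big(\langle M,Y\rangle-\langle X,Q\rangle\big)=P\kappa\big\langle\nabla^2\Phi(X)X-\nabla\Phi(X),\,Y\big\rangle=P\kappa\,\partial_\zeta\big[N(X)\big].$$
Integrating in both variables, we obtain
$$\int_0^sP(u)\kappa(u)N(X(u,\zeta))\,du=\int_0^\zeta\big(\langle M,Y\rangle-\langle X,Q\rangle\big)(s,\zeta')\,d\zeta' . \tag{2.8}$$
The right-hand side is at most $2y(s)I(s)$ in absolute value. Multiply by $\sigma$, use $(\mathrm N)_m$, and integrate over $\zeta$. This gives
$$c\int_0^sP(u)\kappa(u)\int_0^1\|X(u,\zeta)\|^{m+1}d\zeta\,du\le2y(s)I(s).$$
For $s>0$ the left-hand side is positive, so $y(s)>0$.

Finally, $\|X(u,\cdot)\|\ge r(u)/2$ on a subinterval of $[0,1]$ of length $r(u)/(2y(u))\le1/2$, adjacent to a maximum point. The inner integral is thus at least $2^{-m-2}r(u)^{m+2}/y(u)$. This proves (2.7). $\square$

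**Proposition 2.2.** *Assume $(\mathrm N)_m$ and (2.5). Suppose that, for some $\theta\ge1$,*
$$r(s)\ge e^{-K(D+s)}y(s)^\theta\quad\text{on }[0,T]. \tag{2.9}$$
*Set $q=\theta(m+2)-2$. Then, with $C$ depending also on $K$ and $\theta$,*
$$r(s)\ge\exp\big(-CD\,q^{2\sqrt L\,s/\pi}\big)\quad\text{on }[0,T]. \tag{2.10}$$

*Proof.* By (2.9) and $w\le\nu^2y$,
$$r^{m+2}/y\ge\nu^{-2}e^{-K(m+2)(D+s)}\,w\,y^q .$$
Inserting this in (2.7) and using $D\ge1$, we get, for some $K'$,
$$y(s)\int_0^sP\kappa w\ \ge\ e^{-K'(D+s)}\int_0^sP\kappa w\,y^q. \tag{2.11}$$
Lemma 7.2 now gives (2.10) with $y$ in place of $r$. We return to $r$ by (2.9), since $D+s\le CDq^{2\sqrt Ls/\pi}$. $\square$

Inequality (2.11) says that, up to an exponential factor, $y$ dominates a weighted mean of the past values of $y^q$. A brake can make this mean forget the past, but only by almost stopping the motion. Nearly a quarter of a period must then pass before $y$ can collapse again. Lemma 7.2 makes this count precise.

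**2.2. A doubly exponential lower bound for the values.**

**Theorem 2.3.** *Assume $(\mathrm N)_m$ and set $q=(1+1/\eta)(m+2)-2$. There is a constant $C$, depending only on $\Phi$, $m$ and $R$, such that for all $t\ge t_0$, with $\tau=\tau(t)$:*

*(i) every pair $(\gamma,\beta)$ satisfies* $\ \mathcal R_{\gamma,\beta}(t)\ge\exp\big(-C(1+\tau)\,q^{2\sqrt L\,\tau/\pi}\big)$;

*(ii) every dissipative pair satisfies* $\ \mathcal R_{\gamma,\beta}(t)\ge\exp\big(-C\,q^{2\sqrt L\,\tau/\pi}\big)$.

*Proof.* The case $t=t_0$ is clear, so let $T=\tau(t)>0$. Choose $a$ as in situation (a) for statement (i), and as in situation (b) for statement (ii). Then $D\le C(1+T)$ and $D\le C$, respectively.

Lemma 7.1(i) gives (2.9) with $\theta=1+1/\eta$, so (2.10) holds. We conclude with $\mathcal R_{\gamma,\beta}(t)\ge\frac\mu4r(T)^2$. $\square$

**2.3. From $q$ to $m$ for analytic potentials.** The bound just obtained can be fed back into the argument.

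**Theorem 2.4.** *Assume $(\mathrm N)_m$, and let $\Phi$ be analytic at $x^*$. Then both statements of Theorem 2.3 hold with $q=m$. Moreover, (2.10) holds with $q=m$ whenever (2.5) does.*

*Proof.* Under (2.5), Lemma 7.1(i) and Proposition 2.2 show that $\log(1/r(s))\le CDe^{Cs}$. Lemma 7.1(ii) then yields
$$y(s)\le CD^2e^{Cs}r(s)\le e^{K(D+s)}r(s).$$
This is (2.9) with $\theta=1$, for which $q=m$. Apply Proposition 2.2 again, and finish as in Theorem 2.3. $\square$

## 3. Optimality of the results

We use the braking cycle of [7], with strengths that increase from one cycle to the next, and control the nonlinear remainder. The relevant condition is
$$\|\nabla\Phi(x)-A(x-x^*)\|=\mathcal O(\|x-x^*\|^m)\quad\text{as }x\to x^* . \tag{3.1}$$
It always holds with $m=1+\eta$.

**Theorem 3.1.** *Suppose that the spectrum of $A$ consists of finitely many points $\lambda_1,\dots,\lambda_J$, and that (3.1) holds for some $m>1$. Set $T_A=\frac\pi2\sum_j\lambda_j^{-1/2}$ and $\beta\equiv1$. Then there are a $\mathcal C^\infty$ damping $\gamma\ge0$ and constants $C,c>0$ such that every solution with $\|x(t_0)-x^*\|+\|\dot x(t_0)\|\le R$ satisfies*
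$$\tfrac12\|\dot x(t)\|^2+\Phi(x(t))-\min\Phi\le C\exp\big(-c\,m^{(t-t_0)/T_A}\big)\qquad(t\ge t_0).$$

*Proof.* Write $Z=(x,\dot x)$ and $|Z|^2=\langle Ax,x\rangle+\|\dot x\|^2$. The energy is nonincreasing and is comparable to $|Z|^2$ near $0$. Hence there are $\rho_*,C_1>0$, independent of $\gamma$, with the following property: if $|Z(t')|\le\rho_*$, then $|Z(t)|\le C_1|Z(t')|$ for $t\ge t'$, and $x(t)$ stays where the bound (3.1) applies.

*One cycle.* For $0<h<1$, an *$h$-pulse* is a smooth nonnegative damping, compactly supported in an open interval of length $h$, with integral $\log(1/h)$.

The propagators of $\ddot x+\gamma\dot x+Ax=0$ have norm at most $1$ for $|\cdot|$. Across an $h$-pulse, the position of a solution of this linear equation moves by at most $h|Z|$. Its final velocity has norm at most $(1+\sqrt L)h|Z|$. The propagator of the pulse is therefore within $(1+2\sqrt L)h$ of the projection $\Pi(x,v)=(x,0)$.

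An *$h$-cycle* consists of $J+1$ such pulses, separated by undamped intervals of lengths $\pi/(2\sqrt{\lambda_j})$, $j=1,\dots,J$. If every pulse is replaced by $\Pi$, the linear propagator of the cycle becomes
$$(x,v)\mapsto\Big(\prod_{j=1}^J\cos\big(\tfrac\pi2\sqrt{A/\lambda_j}\big)\,x,\ 0\Big)=(0,0).$$
So the true linear propagator has norm at most $C_2h$. By Duhamel's formula and (3.1), solutions of the nonlinear equation satisfy
$$|Z_{\rm end}|\le C_2h|Z_{\rm start}|+C_3|Z_{\rm start}|^m\qquad\text{if }|Z_{\rm start}|\le\rho_*, \tag{3.2}$$
with $C_2,C_3\ge1$ independent of $h$. Choose $\rho\le\rho_*$ such that $C_3\rho^{m-1}\le1/2$.

*Initial phase.* Start with $\gamma=3/t$. By the proof of [3, Theorem 2.1], the function $\frac{t^2}4\Phi(x)+\frac12\|x+\frac t2\dot x\|^2$ is nonincreasing. Convexity and (2.1) give $\Phi(x)\ge\frac\mu4\min\{\|x\|^2,\delta\|x\|\}$. It follows that $x(t)\to0$, and then $\dot x(t)\to0$, uniformly over the initial data considered. After a sufficiently long time, bring $\gamma$ smoothly to zero. We obtain a time $t_1$ at which $|Z(t_1)|\le\rho/e$ for all these solutions.

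*Iteration.* From $t_1$ on, run the $h_n$-cycles for $n=0,1,\dots$, where $h_n=e^{-m^{n+1}}/(2C_2)$. By (3.2) and induction, $|Z|\le\rho e^{-m^n}$ at the start of cycle $n$. Hence $|Z|\le C_1\rho e^{-m^n}$ throughout that cycle. Since $\sum h_n<+\infty$, cycle $n$ starts at time $nT_A+\mathcal O(1)$. The estimate follows. $\square$

Let $\mathcal R^*(T)$ be the infimum of $\mathcal R_{\gamma,\beta}(t)$ over all pairs and all $t$ with $\tau(t)=T$. Let $\mathcal R^*_{\rm d}(T)$ be the same infimum over dissipative pairs.

**Corollary 3.2.** *(i) If $A$ has finite spectrum and $(\mathrm N)_m$ holds, then $\log\log(1/\mathcal R^*(T))=\Theta(T)$ as $T\to+\infty$. The same is true of $\mathcal R^*_{\rm d}$.*

*(ii) Suppose that $\Phi$ is analytic at $x^*$ and that*
$$\Phi(x^*+z)=\min\Phi+\tfrac\mu2\|z\|^2+\Psi(z)+\mathcal O(\|z\|^{m+2}),$$
*where $\Psi$ is a homogeneous polynomial of degree $m+1\ge4$ with $\sigma\Psi(z)\ge c\|z\|^{m+1}$ for some sign $\sigma$ and some $c>0$. Then, as $T\to+\infty$,*
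$$\mathcal R^*_{\rm d}(T)=\exp\Big(-\Theta\big(m^{2\sqrt\mu\,T/\pi}\big)\Big),\qquad \frac1T\log\log\frac1{\mathcal R^*(T)}\longrightarrow\frac{2\sqrt\mu}{\pi}\log m .$$

*Proof.* Pairs with $\beta\equiv1$ are dissipative and have $\tau=t-t_0$. Statement (i) follows from Theorem 2.3 and from Theorem 3.1 with exponent $1+\eta$.

In (ii), Euler's identity gives $N(x^*+z)=(m-1)\Psi(z)+\mathcal O(\|z\|^{m+2})$. Thus both $(\mathrm N)_m$ and (3.1) hold. Moreover $L=\mu$ and $T_A=\pi/(2\sqrt\mu)$. Apply Theorems 2.4 and 3.1. $\square$

**Remark 3.3.** In case (ii), Newton's method has local order $m$. So a quarter of a period of the linearized oscillation is worth one Newton step. No dissipative choice of damping and time scaling improves this by more than a bounded number of steps in total.

**Remark 3.4.** A hypothesis such as $(\mathrm N)_m$ is needed. If $\mathcal H=\mathbb R^d$ and $\Phi$ is quadratic near $x^*$, then Theorem 3.1 applies with every $m$, and no bound of the form in Theorem 2.3 can hold.

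## 4. Particular cases

**4.1. Even analytic potentials on the line.** Let $\Phi$ be even and analytic on $\mathbb R$, with $\Phi''(0)>0$. If $\Phi$ is quadratic, every decay rate is attainable [7]. Otherwise its first Taylor term beyond the quadratic one has even degree and is definite, so Corollary 3.2(ii) applies. This settles the optimal decay over dissipative pairs for the whole class. For example, each of
$$\tfrac12x^2+\tfrac14x^4,\qquad\log\cosh x,\qquad\sqrt{1+x^2}$$
has $\mathcal R^*_{\rm d}(T)=\exp(-\Theta(9^{T/\pi}))$.

**4.2. Regularized quadratics.** Let $\Phi(x)=\frac12\langle Ax,x\rangle+\frac1{m+1}\|x\|^{m+1}$ on $\mathbb R^d$, with $A$ positive definite and $m>1$. Here $N(x)=\frac{m-1}{m+1}\|x\|^{m+1}$, and the Hessian is locally Hölder with $\eta=\min\{1,m-1\}$. By Corollary 3.2(i), the optimal decay is doubly exponential. The case $m=2$ is cubic regularization.

The eigenlines of $A$ are invariant under the dynamics. Restricting $\Phi$ to one of them, we may replace $L$ by the least eigenvalue of $A$ in the lower bounds.

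**4.3. A robust regression loss.** Let $\Phi(x)=\sum_i\log\cosh\langle b_i,x-x^*\rangle$, where the vectors $b_i$ span $\mathbb R^d$. The quartic term $-\frac1{12}\sum_i\langle b_i,x-x^*\rangle^4$ is negative definite. Theorems 2.4 and 3.1 apply with $m=3$, and give
$$\frac{\log3}{T_A}\le\liminf_{T\to+\infty}\frac1T\log\log\frac1{\mathcal R^*(T)}\le\limsup_{T\to+\infty}\frac1T\log\log\frac1{\mathcal R^*(T)}\le\frac{2\sqrt L}{\pi}\log3 .$$

## 5. Individual trajectories

In Section 2, the worst initial point may vary with $t$. The next result shows that, for fast dampings such as that of Theorem 3.1, the obstruction is not confined to exceptional points.

**Theorem 5.1.** *Assume $(\mathrm N)_m$, and let $\Phi$ be analytic at $x^*$. Let $(\gamma,\beta)$ be dissipative, with $\tau(t)\to+\infty$. Given a unit vector $\xi$, consider the solutions starting at rest from $x^*+a_0\zeta\xi$, $\zeta\in[0,1]$, with $a_0$ as in Section 2. Suppose that, uniformly in $\zeta$,*
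$$\|x(t)-x^*\|+\|\dot x(t)\|/\sqrt{\beta(t)}=\mathcal O\big(e^{-\tau(t)^2}\big).$$
*Then, for almost every $\zeta\in[0,1]$,*
$$\limsup_{t\to+\infty}\ m^{-2\sqrt L\,\tau(t)/\pi}\,\log\big(\Phi(x(t))-\min\Phi\big)>-\infty .$$

*Proof.* Write $Z=(X,X')$ and $\|Z\|=\|X\|+\|X'\|$. By (2.2), complex solutions satisfy $\|Z(s)\|\le e^{\nu^2}\|Z(n)\|$ for $s\in[n,n+1]$, as long as $\|X\|<2\delta$.

Let $g$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity, extended by $0$ on $[0,1]$. The sets $E_\rho=\{g<\rho\}$ are ellipses. Put $\rho_n=\rho(1+n^{-1/2})$. We claim that, for some $\rho>0$ and all large integers $n$,
$$Z(n,\cdot)\text{ is holomorphic on }E_{\rho_n}\text{, and }\|Z(n,\cdot)\|\le\delta\text{ there}. \tag{5.1}$$

Suppose that (5.1) holds for some $n$. The function $\log(\|Z(n,\cdot)\|/\delta)$ is subharmonic and nonpositive. If $n$ is large, it is at most $-n^2/2$ on $[0,1]$. By the maximum principle, it is then at most $-\frac{n^2}2(1-g/\rho_n)$ on $E_{\rho_n}$. Since $1-\rho_{n+1}/\rho_n\ge\frac14(n+1)^{-3/2}$, we obtain
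$$\|Z(n,\cdot)\|\le\delta e^{-\nu^2}\quad\text{on }E_{\rho_{n+1}},$$
provided that $n\ge n_0$, where $n_0$ does not depend on $\rho$. These solutions extend to time $n+1$ and satisfy (5.1) there. For $n=n_0$, (5.1) holds with $\rho$ small, by Lemma 7.1(ii) and continuity. The claim follows by induction.

The functions $\varphi_n=m^{-2\sqrt Ln/\pi}\log\|X(n,\cdot)\|$ are thus subharmonic and nonpositive on the fixed ellipse $E_\rho$. By Theorem 2.4, $\max_{[0,1]}\varphi_n\ge-C$.

Suppose that $\varphi_n\to-\infty$ on a subset of $[0,1]$ of positive length. By Egorov's theorem, the convergence is uniform on a compact set $F$ of positive length. We use the two-constants theorem [12, Section 4.3]: a nonpositive subharmonic function that is at most $-B$ on a part of the boundary is at most $-B$ times the harmonic measure of that part.

Applied in the upper half of $E_\rho$, where $F$ has positive harmonic measure, it gives $\varphi_n\to-\infty$ uniformly on a fixed closed disc in that half. Applied in $E_\rho$ minus this disc, it gives the same on $[0,1]$, a contradiction. Hence $\limsup_n\varphi_n(\zeta)>-\infty$ for almost every $\zeta$, and (2.1) concludes the proof. $\square$

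## 6. Perspectives

Several questions remain open.

- For a general Hessian with finite spectrum and a definite next Taylor term, our bounds involve two different times, $\pi/(2\sqrt L)$ and $T_A$. We have not determined the exact constant in $\log\log(1/\mathcal R^*(T))=\Theta(T)$.
- A nonzero cubic Taylor term makes $N$ change sign. Cancellations may then occur in (2.8), and our lower bounds do not apply.
- We do not know whether the factor $1+\tau$ in Theorem 2.3(i), or the decay hypothesis in Theorem 5.1, can be removed.
- The proofs use that all trajectories share the same coefficients. They do not cover closed-loop damping or adaptive restarts.

## 7. Appendix

**Lemma 7.1.** *Assume (2.5) and let $s\in[0,T]$.*

*(i) We have $r(s)\ge e^{-K(1+s)}y(s)^{1+1/\eta}$, where $K$ depends only on $\Phi$.*

*(ii) If $\Phi$ is analytic at $x^*$, then $X(s,\cdot)$ and $X'(s,\cdot)$ extend holomorphically to the points at distance less than $\delta e^{-\nu s}$ from $[0,1]$. If moreover $r(s)>0$, then*
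$$y(s)\le8\delta^{-1}e^{\nu s}\,\big\lceil\log_2(1/r(s))\big\rceil^2\,r(s).$$

*Proof.* Let $\zeta_0\in[0,1]$ satisfy $\|Y(s,\zeta_0)\|=y(s)$. Both inequalities are trivial if $y(s)=0$, so suppose $y(s)>0$.

(i) Differentiating (2.3) in $\zeta$ and using (2.4), we get $y(u)\le e^{\nu u}$. The function $f(u)=\|Y(u,\zeta)-Y(u,\zeta')\|$ then satisfies the hypothesis of (2.4) with $h(u)=\frac12u^2\Lambda e^{2\nu u}|\zeta-\zeta'|^\eta$. So $B=(1+\Lambda)e^{4\nu s}$ bounds both $y(s)$ and the $\eta$-Hölder constant of $Y(s,\cdot)$.

Put $d=(y(s)/(4B))^{1/\eta}\le1/4$. One of the points $\zeta_0\pm d$ lies in $[0,1]$, and for that point
$$2r(s)\ge\|X(s,\zeta_0\pm d)-X(s,\zeta_0)\|\ge d\,y(s)-Bd^{1+\eta}=\tfrac34\,d\,y(s).$$
This proves (i).

(ii) Let $\varrho=\delta e^{-\nu s}$. Take $\zeta'\in[0,1]$ and a complex $\zeta$ with $|\zeta-\zeta'|<\varrho$. As long as $X(u,\zeta)$ stays in the complex ball of radius $2\delta$, (2.3) and (2.4) give
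$$\|X(u,\zeta)-X(u,\zeta')\|\le|\zeta-\zeta'|e^{\nu s}<\delta\qquad(u\le s).$$
This solution therefore exists on $[0,s]$, depends holomorphically on $\zeta$, and satisfies $\|X\|\le2\delta\le1$.

Let $f$ be the component of $X(s,\cdot)$ along the unit vector $Y(s,\zeta_0)/y(s)$. Then $f'(\zeta_0)=y(s)$, $|f|\le r(s)$ on $[0,1]$, and $|f|\le1$ on the disc of center $\zeta_0$ and radius $\varrho$.

Let $n=\lceil\log_2(1/r(s))\rceil\ge1$, and let $f_n$ be the Taylor polynomial of $f$ of degree $n$ at $\zeta_0$. Cauchy's estimates give $|f-f_n|\le2^{-n}\le r(s)$ for $|\zeta-\zeta_0|\le\varrho/2$. Thus $|f_n|\le2r(s)$ on a real interval of length $\varrho/2$ with endpoint $\zeta_0$.

Markov's inequality [6, Chapter 5] states that a polynomial of degree at most $n$ on an interval of length $l$ satisfies $\max|f_n'|\le2n^2l^{-1}\max|f_n|$. It gives $y(s)=f_n'(\zeta_0)\le8n^2r(s)/\varrho$. $\square$

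**Lemma 7.2.** *Let $P>0$ be continuous and nondecreasing on $[0,T]$, and let $\kappa$ be continuous with $0<\kappa\le1$. Let $y>0$ be Lipschitz, and define $w$ and $I$ by (2.6). Suppose that $q>1$, $D\ge1$, $y(0)\ge e^{-D}$, and*
$$|y'|\le I/P\ \text{ a.e.},\qquad y(s)I(s)\ge e^{-K(D+s)}\int_0^sP\kappa w\,y^q\ \text{ on }[0,T]. \tag{7.1}$$
*Then $y(s)\ge\exp(-CDq^{2\sqrt Ls/\pi})$ on $[0,T]$, where $C$ depends only on $q,K,L,\Lambda,\nu,\eta$.*

*Proof.* Replacing $s$ by $\sqrt L\,s$ and $w$ by $w/L$, we may assume $L=1$. This only changes $K$, $\Lambda$ and $\nu$. Set
$$V=I/P,\qquad\varepsilon_n=\frac1{4(n+1)^2},\qquad C_1=2e^{2(1+\nu^2)} .$$
Choose $C_0\ge2$ so large that
$$\Lambda\big(C_1e^{-C_0q^n}\big)^\eta\le\varepsilon_n/2\qquad\text{for all }n\ge0. \tag{7.2}$$
Put $\ell_0=C_0D$. Choose $s_0\in\,]0,\min\{1,T\}]$ such that $y\ge e^{-\ell_0}$ on $[0,s_0]$. Define
$$s_{n+1}=s_n+\frac\pi2-3\varepsilon_n,\qquad \ell_{n+1}=q\ell_n+K(D+s_{n+1})+\frac{2\nu^2+2}{\varepsilon_n}.$$
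Note that $s_{n+1}-s_n<2$ and $\ell_n\ge C_0q^n$. We prove by induction that
$$y\ge e^{-\ell_n}\quad\text{on }[0,\min\{s_n,T\}]. \tag{7.3}$$

Assume (7.3), with $s_n<T$, and let $S=[s_n,\min\{s_{n+1},T\}]$. Let $b$ be the first point of $S$ at which
$$y(b)\le e^{-\ell_n}\quad\text{and}\quad V(b)\le\varepsilon_ny(b).$$
If there is no such point, let $b=\max S$.

*Before time $b$.* Set $G=\{y\ge e^{-\ell_n}\}$ and $I_G(s)=\int_{G\cap[0,s]}P\kappa w$. By (7.3), $I_G(s_n)=I(s_n)>0$. Almost everywhere in $G\cap[s_n,b]$,
$$\big(\log(I/I_G)\big)'=P\kappa w\,(1/I-1/I_G)\le0 .$$
At points of $[s_n,b[$ outside $G$, we have $V>\varepsilon_ny$ by the definition of $b$. There,
$$\big(\log(I/I_G)\big)'=\kappa w/V\le\nu^2/\varepsilon_n .$$
Hence $I_G\ge e^{-2\nu^2/\varepsilon_n}I$ on $[s_n,b]$. The integral in (7.1) is at least $e^{-q\ell_n}I_G(s)$. Consequently,
$$y\ge\exp\big(-q\ell_n-K(D+s_{n+1})-2\nu^2/\varepsilon_n\big)\quad\text{on }[s_n,b]. \tag{7.4}$$

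*After time $b$.* Suppose $b<\max S$, and set $U(s)=V(b)+\int_b^sw$ on $[b,\max S]$. Since $P$ is nondecreasing and $\kappa\le1$, we have $|y'|\le V\le U$. Therefore $(y+U)'\le(1+\nu^2)(y+U)$, which gives $y\le C_1e^{-\ell_n}$ on this interval. By (7.2), $w\le(1+\varepsilon_n/2)y$ there.

The ratio $z=U/y$ thus satisfies
$$z(b)\le\varepsilon_n,\qquad z'\le1+\varepsilon_n/2+z^2\le(1+\varepsilon_n/2)(1+z^2).$$
It follows that
$$\arctan z\le\varepsilon_n+\Big(1+\frac{\varepsilon_n}2\Big)\Big(\frac\pi2-3\varepsilon_n\Big)\le\frac\pi2-\varepsilon_n .$$
So $(\log y)'\ge-z\ge-1/\varepsilon_n$, and $y\ge y(b)e^{-2/\varepsilon_n}$ on $[b,\max S]$. Together with (7.4), this proves (7.3) for $n+1$.

*Conclusion.* We have $\ell_{n+1}-q\ell_n\le CD(n+1)^2$. Dividing by $q^{n+1}$ and summing gives $\ell_n\le CDq^n$. Also
$$s_n\ge\frac{n\pi}2-\frac{\pi^2}8\ge\frac{(n-1)\pi}2 .$$
Given $s\in[0,T]$, apply (7.3) with $n=\lceil2s/\pi\rceil+1$. $\square$
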